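# Horizon-Free Uniform Sampling from Reachable Sets of Randomly Perturbed Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** General guarantees for sampling-based reachability deteriorate exponentially with the time horizon. We show that this is not typical of control-affine systems. Take any smooth system with at least one input, a compact convex input set and a compact trapping region, and add a small time-independent random perturbation of size $\rho$ to its vector fields. With probability at least $1-\varepsilon$, a particle method samples the reachable set of the perturbed system uniformly, up to total variation error $\varepsilon$, at all integer horizons simultaneously. For a fixed nominal system, the number of exact short simulations is bounded by a polynomial in $1/(\rho\varepsilon)$ that does not involve the horizon. The proof rests on a deterministic theorem: under the strong accessibility rank condition, adding a small, universal combination of a system's own Lie brackets lets it absorb small errors in every direction, for all time. We also show that worst-case systems require exponentially many simulations.

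## I. Introduction

The reachable set of a control system records where the state can be at time $T$, over all admissible initial conditions and inputs. Samples spread evenly over this set are useful in verification, planning and estimation. Simulating random inputs does not produce them, because trajectories collect near attractors as $T$ grows.

Elamvazhuthi and Shivakumar [1] posed uniform sampling as an optimal transport problem and studied the convergence of global minimizers of its relaxations. Their horizon is fixed, no rate is given, and their gradient method is not shown to find those minimizers. Quantitative bounds for other samplers involve the Lipschitz constant of the time-$T$ map [2], which can grow exponentially. For independent endpoint samples of uncontrolled expanding systems, Liu et al. [3] proved that exponential cost is unavoidable. Errors can be controlled over long times under hypotheses such as contraction [3] or uniform hyperbolicity [4].

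Two results are closest to this paper. Deshpande and How [5] obtain pruned search trees of size polynomial in $T$ for differentially flat systems, measured against trajectories that use a reduced input set. Under an inner-pair condition, Colonius and Kliemann [6, Ch. 4] show that chain control sets are closures of control sets for all but countably many control ranges.

Both use extra control authority to cancel small errors. This can fail for underactuated systems. In $\dot x=u$, $\dot y=x^2$, no input can undo an upward error in $y$. Subtracting a small multiple of $[f_1,[f_1,f_0]]=2\partial_y$ from the drift repairs this example. We show that one universal correction works whenever the strong accessibility rank condition holds, and we use it to remove the horizon from the cost of uniform sampling.

The sampler is a time-indexed version of the propagate-and-prune search of Barraquand and Latombe [7]. We study it by smoothed analysis [8], and we borrow the monotonicity argument of [6]. Passing through a free nilpotent group is classical [9], and the correction is related to the brackets that Agrachev [10] generates with unbounded oscillating inputs. The main new tool is the Gaussian identity of Lemma III.1, which handles all bounded measurable inputs at once.

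### Contribution

Throughout, the input set is compact and convex with nonempty interior, and trajectories stay in a compact trapping region.

1. **Absorbing errors with brackets:** Every smooth system satisfying the strong accessibility rank condition lies between two arbitrarily close systems with the same inputs. The three reachable sets are nested for all $t\ge1$, with a margin polynomial in the size of the correction (Theorem III.3).

2. **Deterministic guarantee:** For every such system, the sampler's output lies between the reachable sets of two nearby systems at all integer horizons (Proposition III.4).

3. **Horizon-free uniform sampling:** After a random perturbation, no rank condition is needed. With high probability, the sampler is accurate for the perturbed system in total variation and Hausdorff distance, at all integer horizons. Its cost is polynomial in $1/(\rho\varepsilon)$ and bounded independently of $T$ (Theorem III.6).

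4. **Worst-case lower bound:** There is a system in $\mathbb R^3$ near which every simulation-based sampler, even an adaptive one, has worst-case cost $e^{cT}$ (Proposition IV.1).

The exponents are large and grow with the dimension. The control energy, which serves as the transport cost in [1], is not minimized.

## Notation

We write $B(A,r)$ for the closed $r$-neighborhood of $A$, and $m_A$ for the normalized restriction of Lebesgue measure $\lambda$ to $A$. The Hausdorff and total variation distances are $d_H$ and $d_{TV}$. The time-one flow of a vector field $f$ is $e^f$. Constants $C,c>0$ may change from line to line. They never depend on $T,\Omega,\delta,\rho,\varepsilon$ or $\Lambda$.

Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_N$ be the space of Lie polynomials of degree at most $N$ in $X_0,\dots,X_m$, with longer brackets set to zero. We fix an inner product in which the layers are orthogonal and the $X_i$ are orthonormal. The subspace $\mathfrak n$ consists of the elements whose $X_0$-coefficient is zero. The dilation $D_s$ multiplies $\mathfrak g_p$ by $s^p$.

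The group $\mathbb G$ is $\mathfrak g$ with the Baker–Campbell–Hausdorff product. Its identity is $0$, we have $h^{-1}=-h$, and Lebesgue measure is bi-invariant. The left- and right-invariant vector fields $Y^L$ and $Y^R$ are polynomial and divergence free. We write $\dot g=gY$ for $\dot g=Y^L(g)$.

## II. Problem Formulation and Solution

A *system* is a tuple $F=(f_0,\dots,f_m)$ of vector fields on $\mathbb R^d$, with dynamics
$$\dot x=f_0(x)+\sum_{i=1}^m u_i(t)f_i(x),\qquad u(t)\in U. \tag{1}$$
Inputs are measurable. Let $\mathcal R_t(F;x)$ be the set reachable from $x$ in time exactly $t$. For a set $\Omega$ of initial conditions, put $\mathcal R_t(F)=\bigcup_{x\in\Omega}\mathcal R_t(F;x)$.

**Assumption 1 (Inputs).** We have $m\ge1$, and $U\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}U$.

**Assumption 2 (Trapping region).** The nominal system $\bar F$ is smooth and $\mathbb Z^d$-periodic. A compact set $K\subset(0,1)^d$ is forward invariant for all Lipschitz systems sufficiently close to $\bar F$ in the uniform norm. The set $\Omega\subset K$ is nonempty and compact.

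Invariance holds if $K$ has a smooth boundary on which all velocities point strictly inward. Periodicity is a normalization, since one can rescale, cut off the fields away from $K$, and extend them. Under these assumptions reachable sets are compact.

**Problem 1.** Given $T$ and $\varepsilon$, sample from a distribution within $\varepsilon$ of $m_{\mathcal R_T(F)}$ in total variation, using few exact simulations of (1) of duration at most one.

We address Problem 1 for the random system
$$f_i=\bar f_i+\rho\sum_{\nu\in\mathbb Z^d}\langle\nu\rangle^{-k}\xi_{i\nu}\,e_\nu,\qquad i=0,\dots,m. \tag{2}$$
Here $\langle\nu\rangle=1+|\nu|$, $e_\nu(x)=\cos(2\pi\nu\cdot x)+\sin(2\pi\nu\cdot x)$, and the $\xi_{i\nu}$ are independent and uniform on $[-1,1]^d$. The perturbation is drawn once, after $\Omega$ is fixed. It adds neither inputs nor process noise.

For $Y\in\mathfrak g$, let $Y(F)$ be the vector field obtained by substituting $f_i$ for $X_i$. Let $\kappa(F)$ be the minimum over $x\in K$ of the $d$-th singular value of
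$$\mathfrak n\to\mathbb R^d,\qquad Z\mapsto Z(F)(x).$$
The *strong accessibility rank condition* holds on $K$ exactly when $\kappa(F)>0$ for some $N$.

## Particle Method

Fix a resolution $\delta$ with $1/\delta\in\mathbb N$. Partition $[0,1)^d$ into *coarse* cubes of side $\delta$ and *fine* cubes of side $\delta^4$. Let $U_\delta\subset U$ be a $\delta^2$-net with $O(\delta^{-2m})$ points.

**Algorithm 1.**

1. Place one particle in $\Omega$ in each fine cube that meets $\Omega$. These points are assumed to be given.
2. Propagate each particle for time $\delta^2$ under each constant input in $U_\delta$. Keep one endpoint, chosen arbitrarily, in each fine cube that is hit. Repeat.
3. At integer time $T$, let $A_T$ be the union of the coarse cubes that contain a particle. Output samples from $m_{A_T}$.

The method uses $O(\delta^{-4d-2m-2})$ simulations per unit time and computes no brackets. Every particle is the endpoint of an admissible trajectory.

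## III. Main Results

We first construct the correction in $\mathbb G$, then transfer it to (1), and finally analyze Algorithm 1. Four auxiliary lemmas are proved in the Appendix.

Below, $\Lambda$ is a large parameter. The notation $\Lambda^{O(1)}$ denotes a bound, valid for large $\Lambda$, whose exponent depends only on $N$ and $m$. Let $\mathcal Q$ be the ring of polynomials on $\mathfrak g$ whose coefficients are Laurent polynomials in $\Lambda$.

**Lemma III.1 (Gaussian identity).** There are integers $a_1,\dots,a_N\ge0$ with the following property. Let $\gamma$ be the centered Gaussian density with covariance $\Lambda^{2a_p}I$ on $\mathfrak g_p$ and independent layers. Then
$$(X_i+V_i)^R\gamma=X_i^L\gamma+\sum_{j=0}^m X_j^L(w_{ij}\gamma),\qquad i=0,\dots,m, \tag{3}$$
where $V_i\in[\mathfrak g,\mathfrak g]$ has Laurent polynomial coefficients, $w_{ij}\in\mathcal Q$, and $\|w_{ij}\|_{L^2(\gamma)}\le C\Lambda^{-2}$. Moreover, there are $c_{Z,j}\in\mathcal Q$, linear in $Z\in\mathfrak g$, such that
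$$Z^R\gamma=\sum_j X_j^L(c_{Z,j}\gamma). \tag{4}$$

*Proof.* We use two facts, valid for any choice of the $a_p$.

(a) Every $Y^L$ equals $\sum_jX_j^LE_j$, where each $E_j$ is a polynomial in the operators $X_0^L,\dots,X_m^L$. This holds because $\mathfrak g_1$ generates $\mathfrak g$.

(b) If $b\in\mathcal Q$ and $\int b\gamma=0$, then $b\gamma=\sum_jX_j^L(c_j\gamma)$ with $c_j\in\mathcal Q$.

To prove (b), let $h_\alpha$ be a coordinate with variance $\sigma_\alpha^2$. For a monomial $P$,
$$h_\alpha P\gamma=\sigma_\alpha^2\big((\partial_\alpha P)\gamma-\partial_\alpha(P\gamma)\big).$$
Induction on the degree gives $b\gamma=c_0\gamma+\sum_\alpha\partial_\alpha(P_\alpha\gamma)$ with $P_\alpha\in\mathcal Q$ and $c_0$ independent of $h$. Integration shows that $c_0=0$.

A graded basis of fields $Y_\beta^L$ is related to the $\partial_\alpha$ by a unipotent polynomial matrix. Hence $\partial_\alpha=\sum_\beta q_{\alpha\beta}Y_\beta^L$ with polynomial $q_{\alpha\beta}$. Since $\partial_\alpha$ and the $Y_\beta^L$ are divergence free, $\partial_\alpha(P_\alpha\gamma)=\sum_\beta Y_\beta^L(q_{\alpha\beta}P_\alpha\gamma)$. Now (a) gives (b).

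Applying (b) to $Z^R\gamma/\gamma$, for $Z$ in a basis, gives (4).

We prove (3) by induction on $N$. For $N=1$ the group is abelian, and we take $a_1=0$, $V_i=0$ and $w_{ij}=0$.

For the inductive step, primes refer to $\mathfrak g/\mathfrak g_N$, identified with the first $N-1$ layers. Write $h=(h',z)$ and $\gamma=\gamma'(h')\omega(z)$, leaving $a_N$ free. Since $\mathfrak g_N$ is central,
$$Y^L=Y'^L+l_Y(h')\cdot\nabla_z,\qquad Y^R=Y'^R+r_Y(h')\cdot\nabla_z,$$
with polynomial $l_Y,r_Y$. For $Y\in\mathfrak g_N$ we have $l_Y=r_Y=Y$. The inductive hypothesis yields
$$(X_i+V_i')^R\gamma-X_i^L\gamma-\sum_jX_j^L(w'_{ij}\gamma)=\gamma'\,b\cdot\nabla\omega,$$
where $b=r_{X_i+V_i'}-l_{X_i}-\sum_jw'_{ij}l_{X_j}$.

Put $\bar b=\int b\gamma'\in\mathfrak g_N$ and $V_i=V_i'-\bar b$. Replacing $V_i'$ by $V_i$ changes the right side to $\gamma'(b-\bar b)\cdot\nabla\omega$. By (b) in the quotient, $(b-\bar b)_\alpha\gamma'=\sum_jX_j'^L(c_{\alpha j}\gamma')$. Therefore
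$$(b-\bar b)_\alpha\gamma'\partial_\alpha\omega=\sum_jX_j^L(c_{\alpha j}\gamma'\partial_\alpha\omega)-\partial_\alpha\Big(\sum_jc_{\alpha j}\gamma'\,l_{X_j}\cdot\nabla\omega\Big).$$
Here $\partial_\alpha$ is a central derivative, so it is left-invariant and (a) applies to the last term.

The coefficients of the $X_j^L$ do not involve $z$. Summing over $\alpha$ therefore gives $\sum_jX_j^L(w''_{ij}\gamma)$, where $w''_{ij}\gamma$ is a finite sum of terms
$$P(h')\gamma'(h')\,\partial^\beta\omega(z),\qquad|\beta|\ge1,$$
with $P\in\mathcal Q'$ independent of $a_N$. Each term contributes at most $C\|P\|_{L^2(\gamma')}\Lambda^{-a_N}$ to $\|w''_{ij}\|_{L^2(\gamma)}$. Choose $a_N$ so that these contributions are $O(\Lambda^{-2})$, and set $w_{ij}=w'_{ij}+w''_{ij}$. ∎

Write $X_u=X_0+\sum_iu_iX_i$. Let $S\subset\mathbb G$ be the set of endpoints of $\dot g=gX_{u(t)}$, $g(0)=0$, over all admissible inputs and durations. It is a $\sigma$-compact semigroup, invariant under dilations. The $X_0$-coefficient of an endpoint is the duration.

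Krener's theorem [11, Thm. 8.1 and its proof] provides $u^1,\dots,u^n\in U$, with $n=\dim\mathfrak g$, such that
$$(t_1,\dots,t_n)\mapsto(t_1X_{u^1})\cdots(t_nX_{u^n})$$
is a local diffeomorphism at some point with all $t_j>0$. Call the image of this point $b_0$. Points near $b_0$ are thus reached by piecewise constant inputs whose switching times depend continuously on the endpoint.

Define an endomorphism of $\mathfrak g$ by
$$\varphi(X_0)=X_0+V_0,\qquad\varphi(X_i)=(1-1/\Lambda)(X_i+V_i)\quad(i\ge1).$$
It is triangular, with diagonal entries in $[2^{-N},1]$. So it is an automorphism of $\mathfrak g$ and of $\mathbb G$, and $\|\varphi^{\pm1}\|=\Lambda^{O(1)}$. It preserves the $X_0$-coefficient.

**Proposition III.2 (Inclusion in the semigroup).** Under Assumption 1, there is $L=\Lambda^{O(1)}$, $L\ge1$, such that the following holds for large $\Lambda$. If $\ell\in[L,2L]$, $u$ is admissible, and $\dot g=g\varphi(X_{u(t)})$ with $g(0)=0$, then $g(\ell)b\in S$ for all $|b|\le\Lambda$.

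*Proof.* We smooth the indicator of $S$ and show that the result is almost nondecreasing along the corrected dynamics, even with a disturbance.

*Smoothing.* Let $\chi$ be a smooth probability density with compact support in $\operatorname{int}S$. Set
$$W(g)=\int\chi(a)\mathbf 1_S(a^{-1}g)\,da,\qquad\widetilde W(g)=\int W(gh)\gamma(h)\,dh.$$
Let $\mathcal C$ be the convex cone generated by $\{X_u:u\in U\}$. Since $S$ is a semigroup, $W(g)>0$ implies $g\in S$, and $X^LW\ge0$ for every $X\in\mathcal C$.

The formula $W(g)=\int_S\chi(gy^{-1})\,dy$ shows that $W$ is smooth and $|Y^RW|\le C|Y|$. Since $X^LW(g)=(\operatorname{Ad}_gX)^RW(g)$, we get $|X_j^LW(g)|\le C(1+|g|)^N$.

*Almost monotonicity.* Let $Y=\varphi(X_u)+Z$ with $|Z|\le1/H$. Here $H=\Lambda^{O(1)}$ is large enough that $\|c_{Z,j}\|_{L^2(\gamma)}\le\Lambda^{-2}$. Put
$$v_0=1,\qquad v_i=(1-1/\Lambda)u_i,\qquad w_j=\sum_{i=0}^mv_iw_{ij}+c_{Z,j}.$$
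Equations (3) and (4), with two integrations by parts, give
$$Y^L\widetilde W(g)=-\int W(gh)\,Y^R\gamma(h)\,dh=\int\sum_j\big(v_j+w_j(h)\big)(X_j^LW)(gh)\,\gamma(h)\,dh.$$
Now
$$\sum_j(v_j+w_j)X_j=(1-1/\Lambda)X_u+\Lambda^{-1}\Big(X_0+\Lambda\sum_jw_jX_j\Big),$$
and $X_0$ is interior to $\mathcal C$ in $\mathfrak g_1$. The last integrand is therefore nonnegative wherever $|w(h)|\le c/\Lambda$.

After the Gaussian coordinates are standardized, $w$ lies in a fixed finite-dimensional space of polynomials. Equivalence of norms gives $\|w\|_{L^p(\gamma)}\le C_p\Lambda^{-2}$ for every $p$. So $\{|w|>c/\Lambda\}$ has $\gamma$-measure at most $C_p\Lambda^{-p}$. By the Cauchy–Schwarz inequality,
$$Y^L\widetilde W(g)\ge-C_p\Lambda^{O(1)-p/2}\qquad\text{when }|g|=\Lambda^{O(1)}, \tag{5}$$
where the $O(1)$ exponent does not depend on $p$.

*Entering and leaving.* Choose $R=\Lambda^{O(1)}$ so that the ball $B_R\subset\mathfrak g$ contains $\operatorname{supp}\chi$ and has $\gamma$-measure at least $3/4$. For some fixed $r\le1$ we have $B_rb_0B_r\subset S$. Thus $a=D_{R/r}b_0$ satisfies $|a|=\Lambda^{O(1)}$ and $B_RaB_R\subset S$. In particular, $\widetilde W(a)\ge3/4$.

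Enlarge $H=\Lambda^{O(1)}$ so that it bounds $|\varphi(X_u)|$, $|a|$ and $|ba^{-1}|$. Lemma A.1 supplies $L=\Lambda^{O(1)}$ and a disturbance $|Z(t)|\le1/H$ such that the solution of $\dot g_1=g_1(\varphi(X_u)+Z)$ goes from $a$ to $g(\ell)ba^{-1}$ in time $\ell$.

This solution has size $\Lambda^{O(1)}$ on $[0,\ell]$. Integrating (5), with $p$ and then $\Lambda$ large, gives $\widetilde W(g(\ell)ba^{-1})\ge1/2$. Hence $g(\ell)ba^{-1}h\in S$ for some $h\in B_R$. Since $h^{-1}a\in S$, the product $g(\ell)b$ lies in $S$. ∎

**Theorem III.3 (Brackets absorb errors).** Let Assumption 1 hold, and fix $N,M\ge1$. There are $q=q(N,m)\ge1$ and $\Lambda_0=\Lambda_0(N,M,U,d)$ with the following property. For each $\Lambda\ge\Lambda_0$ there are $P_0^\pm,\dots,P_m^\pm\in\mathfrak g$, of norm at most $3/\Lambda$ and depending only on $N,m,\Lambda$, for which the statement below holds with $\eta=\Lambda^{-q}$.

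Suppose $\|F\|_{C^{2N}}\le M$ and $\kappa(F)\ge1/\Lambda$. Let $G^\pm$ be Lipschitz systems with
$$\|G^\pm-F-P^\pm(F)\|_\infty\le\eta,$$
and let $K$ be forward invariant for $F$ and $G^-$. Then, for all $x\in K$ and all real $t\ge1$,
$$B(\mathcal R_t(G^-;x),\eta)\subset\mathcal R_t(F;x),\qquad B(\mathcal R_t(F;x),\eta)\subset\mathcal R_t(G^+;x). \tag{6}$$

*Proof.* Let $s=\Lambda^{-q'}$ and $\eta=s^{N+1/2}$. We choose $q'=q'(N,m)$ large, and none of the $O(1)$ exponents below depends on it.

For an automorphism $\psi$, let $F^\psi$ be the system with fields $s^{-1}(D_s\psi X_i)(F)$. Set
$$P_i^\pm=s^{-1}D_s\varphi^{\mp1}(X_i)-X_i.$$
Then $F^{\mathrm{id}}=F$, $F^{\varphi^{\mp1}}=F+P^\pm(F)$, and $|P_i^\pm|\le2/\Lambda+s\Lambda^{O(1)}\le3/\Lambda$.

We prove both inclusions together. Take $(\psi,G,G')$ to be $(\mathrm{id},G^-,F)$ or $(\varphi^{-1},F,G^+)$. In each case $G$ is within $\eta$ of $F^{\psi\varphi}$, and $G'$ is within $\eta$ of $F^\psi$.

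Let $\ell\in[L,2L]$, and let $y\in K$ be reached from $x$ by $G$ in time $s\ell$ with input $u(\cdot/s)$. Let $g=g(\ell)$ be as in Proposition III.2, so that $gb_0^{-1}\in S$.

For $z$ in a fixed small ball of $\mathfrak n$, concatenate a fixed input reaching $gb_0^{-1}$ with the Krener input reaching $b_0z$. The resulting input $u_z$ reaches $gz$, so its duration is $\ell$. Let $y(z)\in\mathcal R_{s\ell}(G';x)$ be the endpoint under $u_z(\cdot/s)$. It is continuous in $z$.

The path $\psi X_{u_z}$ has group endpoint $\psi(g)\psi(z)$. So does the path $\psi\varphi X_u$ followed by the constant $\psi z$ for unit time. Apply Lemma A.2 to these two paths, and use Grönwall's inequality to replace $F^{\psi\varphi},F^\psi$ by $G,G'$. This gives
$$\big|y(z)-e^{(D_s\psi z)(F)}y\big|\le\Lambda^{O(1)}s^{N+1}+CsL\eta. \tag{7}$$

Since $\kappa(F)\ge1/\Lambda$, there is a linear map $v\mapsto Z_v\in\mathfrak n$ with $Z_v(F)(y)=v$ and $|Z_v|\le\Lambda|v|$. For $|v|\le2\eta$, put $z_v=\psi^{-1}D_s^{-1}Z_v$. Then $|z_v|\le\Lambda^{O(1)}s^{1/2}$, so (7) applies. Also $e^{Z_v(F)}y=y+v+O(\Lambda^2\eta^2)$. Therefore
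$$|y(z_v)-y-v|\le\Lambda^{O(1)}s^{1/2}\eta\le\eta.$$
For $|y'-y|\le\eta$, the continuous map $v\mapsto v+y'-y(z_v)$ sends the ball of radius $2\eta$ into itself. By Brouwer's theorem it has a fixed point, where $y(z_v)=y'$.

This proves (6) for $t\in[sL,2sL]$. Since $sL\le1$, every $t\ge1$ is a sum of such durations. The system $G'$ can match a trajectory of $G$ at each intermediate time and use the margin on the last interval. ∎

We now turn to the sampler. A *$\theta$-chain* of $G$ is a sequence in $K$ with $x_{j+1}\in B(\mathcal R_1(G;x_j),\theta)$. Let $\mathcal R_T^\theta(G)$ be the set of endpoints of such chains that start in $\Omega$ and have $T$ steps.

**Proposition III.4 (Deterministic guarantee).** In the setting of Theorem III.3, run Algorithm 1 on $F$ with $\delta\le c\eta$. Here $c$ depends only on $M,U,d$ and a Lipschitz bound for $G^-$. For every integer $T\ge1$,
$$\mathcal R_T^{\eta/2}(G^-)\subset A_T\cap\mathcal R_T(F),\qquad A_T\subset B(\mathcal R_T(F),\eta/2),\qquad B(\mathcal R_T^{\eta/2}(F),\eta/2)\subset\mathcal R_T(G^+).$$
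In particular, $A_T$ and $\mathcal R_T(F)$ both lie between $\mathcal R_T(G^-)$ and $\mathcal R_T(G^+)$.

*Proof.* The inclusions not involving $A_T$ follow by applying (6) to each step of a chain. The second inclusion holds because particles are reachable and $\sqrt d\,\delta\le\eta/2$. It remains to show that $\mathcal R_T^{\eta/2}(G^-)\subset A_T$.

Let $p$ be a particle at integer time $j$. We claim that every point of $\mathcal R_1(F;p)$ is within $C_1\delta^2$ of a particle at time $j+1$. On each interval of length $\delta^2$, replace the input by a point of $U_\delta$ within $\delta^2$ of its mean. The mean lies in $U$ by convexity. Since (1) is affine in $u$, the error after pruning satisfies
$$e_{l+1}\le(1+C\delta^2)e_l+C\delta^4,\qquad e_0=0.$$
Iterating over $\delta^{-2}$ steps proves the claim.

Now let $(x_j)$ be an $\eta/2$-chain of $G^-$ starting in $\Omega$. Suppose $x_j$ is within $C_1\delta^2$ of a particle $p$, as is true for $j=0$. Then $x_{j+1}$ is within $\eta/2+C\delta^2$ of $\mathcal R_1(G^-;p)$. By (6), $B(x_{j+1},\eta/4)\subset\mathcal R_1(F;p)$.

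This ball contains both $x_{j+1}$ and the center of its coarse cube. By the claim, each is within $C_1\delta^2<\delta/2$ of a particle. The induction continues, and $x_{j+1}\in A_{j+1}$. ∎

*Remark.* Suppose $F=\bar F$ satisfies Assumptions 1 and 2 and the rank condition on $K$. Take $G^\pm=F+P^\pm(F)$ and $\Lambda=(c/\delta)^{1/q}$. For small $\delta$, the output at every integer horizon lies between the reachable sets of two systems within $O(\delta^{1/q})$ of $F$ in each $C^r$ norm.

To close the gap between these two sets, we show that the correction barely changes the law of (2). From now on, fix
$$N=2d+1,\qquad k\ge k_0(d,m):=(d+N)(2q+1).$$
For $\rho\le1$, the systems (2) have a common $C^{2N}$ bound $M$. Let $\Pi_n$ be the projection onto the $e_\nu$ with $\langle\nu\rangle\le n$, and put
$$G_\Lambda^\pm=F+\Pi_nP^\pm(F),\qquad n=\Lambda^{1/(2d+2N)}.$$
For nonempty compact $A\subset[0,1]^d$, define
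$$J(A)=\lambda(A)-\int_{[0,1]^d}\operatorname{dist}(x,A)\,dx,\qquad\Delta_{T,\Lambda}=J(\mathcal R_T(G_\Lambda^+))-J(\mathcal R_T(G_\Lambda^-)).$$
The functional $J$ is bounded, increasing under inclusion, and upper semicontinuous for $d_H$. Reachable sets depend continuously on the system, so $\Delta_{T,\Lambda}$ is measurable.

**Proposition III.5 (The gap is small on average).** Under Assumptions 1 and 2, there are $\rho_0,\beta\in(0,1/2]$ such that the following holds for $0<\rho\le\rho_0$ and all $\Lambda$ above a fixed constant. On the event $\kappa(F)\ge1/\Lambda$, Theorem III.3 applies to $G_\Lambda^\pm$. Moreover, for every $T\ge1$,
$$\mathbb E|\Delta_{T,\Lambda}|\le C\rho^{-d-1}\Lambda^{-\beta}.$$

*Proof.* Write $\|f\|_j=\sup_\nu\langle\nu\rangle^j|\hat f_\nu|$, where $\hat f_\nu$ is the coefficient of $e_\nu$. For $j>d$, convolution of Fourier coefficients gives $\|fg\|_j\le C\|f\|_j\|g\|_j$. Differentiation lowers $j$ by one. Hence, for $F,F'$ of the form (2),
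$$\|P^\pm(F)\|_{k-N}\le C/\Lambda,\qquad\|P^\pm(F)-P^\pm(F')\|_{k-N}\le C\|F-F'\|_k/\Lambda.$$
It follows that
$$\|(1-\Pi_n)P^\pm(F)\|_\infty\le Cn^{d+N-k}/\Lambda\le\Lambda^{-q}.$$
Also, $F$ and $G_\Lambda^\pm$ are within $C(\rho+1/\Lambda)$ of $\bar F$ in $C^1$. They therefore leave $K$ invariant when $\rho_0$ is small and $\Lambda$ is large. This proves the first assertion.

Condition on the coefficients with $\langle\nu\rangle>n$. The others form a uniform point $\xi\in[-1,1]^D$, with $D\le Cn^d$. Passing from $F$ to $G^\pm_\Lambda$ replaces $\xi$ by $\xi+\vartheta(\xi)$. In the maximum norm, both $\vartheta$ and its Lipschitz constant are bounded by $b=Cn^N/(\rho\Lambda)$.

Suppose $b<1$. The map $\xi\mapsto\xi+\vartheta(\xi)$ is injective, with Jacobian between $(1-b)^D$ and $(1+b)^D$. It sends $[-1+b,1-b]^D$ into $[-1,1]^D$. The original and transformed laws thus have common mass at least
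$$(1-b)^{2D}(1+b)^{-D}\ge1-3Db.$$
So the laws of $F$ and $G^\pm_\Lambda$ differ by at most $3Db\le C\rho^{-1}\Lambda^{-1/2}$ in total variation. This bound is trivial if $b\ge1$.

Since $J$ is bounded, $|\mathbb E\Delta_{T,\Lambda}|\le C\rho^{-1}\Lambda^{-1/2}$, regardless of $T$. By (6), $\Delta_{T,\Lambda}\ge0$ whenever $\kappa(F)\ge1/\Lambda$. By Lemma A.3, the complementary event has probability at most $C\rho^{-d-1}\Lambda^{-\beta}$. The estimate follows. ∎

**Theorem III.6 (Horizon-free uniform sampling).** Let Assumptions 1 and 2 hold, and let $k\ge k_0(d,m)$. There are $\rho_0,C_*>0$, depending only on $\bar F,U,K,k$, with the following property. For $0<\rho\le\rho_0$ and $0<\varepsilon\le1/2$, draw $F$ according to (2). With probability at least $1-\varepsilon$, every run of Algorithm 1 with $\delta\le(\rho\varepsilon)^{C_*}$ satisfies:

(i) For every integer $T\ge1$,
$$d_{TV}\big(m_{A_T},m_{\mathcal R_T(F)}\big)\le\varepsilon,\qquad d_H\big(A_T,\mathcal R_T(F)\big)\le\varepsilon.$$

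(ii) The same bounds hold with $A_{T'}$ in place of $A_T$, for all integers $T,T'\ge(\rho\varepsilon)^{-C_*}$.

On this event, Problem 1 is solved for all integer horizons with $(\rho\varepsilon)^{-C}$ simulations in total.

*Proof.* Suppose measurable sets $A,A'$ both lie between $\mathcal R_T(G^-_\Lambda)$ and $\mathcal R_T(G^+_\Lambda)$. Then
$$d_{TV}(m_A,m_{A'})\le\frac{\lambda(A\triangle A')}{\lambda(A')}\le\frac{\Delta_{T,\Lambda}}{\lambda(A')},\qquad d_H(A,A')\le C\Delta_{T,\Lambda}^{1/(d+1)}. \tag{8}$$
For the last bound, take a point of the outer set at distance $r$ from the inner set. Within distance $r/4$ of that point, the two distance functions differ by at least $r/2$. Hence $\Delta_{T,\Lambda}\ge cr^{d+1}$.

We choose $\Lambda_1\le\Lambda_2\le\Lambda_3$ successively, each a fixed power of $1/(\rho\varepsilon)$. Constants can be absorbed into these powers because $\rho\varepsilon\le1/4$.

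First, Lemma A.3 gives $\Lambda_1$, above the threshold in Proposition III.5, such that $\kappa(F)\ge1/\Lambda_1$ with probability at least $1-\varepsilon/3$. On this event, (6) shows that every $\mathcal R_T(F)$ contains a ball of radius $\Lambda_1^{-q}$. Fix a power $\zeta$ of $\rho\varepsilon$ such that $\Delta_{T,\Lambda}\le\zeta$ makes both bounds in (8) at most $\varepsilon$ whenever $A'$ contains such a ball.

Second, Proposition III.5 and Markov's inequality give $\Lambda_2$ such that
$$\mathbb P(|\Delta_{T,\Lambda_2}|>\zeta)\le\varepsilon/3\qquad\text{for each }T.$$
Put $\eta=\Lambda_2^{-q}$, and let $T_0\le C\eta^{-d-1}$ be the integer from Lemma A.4 with $\theta=\eta/2$. It is deterministic, because the systems involved have a common $C^1$ bound.

Third, choose $\Lambda_3$ such that
$$\mathbb P(|\Delta_{T,\Lambda_3}|>\zeta)\le\varepsilon/(3T_0)\qquad\text{for each }T.$$

With probability at least $1-\varepsilon$, we therefore have
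$$\kappa(F)\ge1/\Lambda_1,\qquad\Delta_{T_0,\Lambda_2}\le\zeta,\qquad\Delta_{T,\Lambda_3}\le\zeta\quad\text{for all integers }1\le T<T_0.$$
Let $\delta\le c\Lambda_3^{-q}$. For $T<T_0$, assertion (i) follows from Proposition III.4 at $\Lambda_3$ and from (8).

For $T\ge T_0$, Lemma A.4 and Proposition III.4 at $\Lambda_2$ give
$$\mathcal R_{T_0}(G^-_{\Lambda_2})\subset\mathcal R_T^{\eta/2}(G^-_{\Lambda_2})\subset A_T\cap\mathcal R_T(F),$$
$$A_T\cup\mathcal R_T(F)\subset B(\mathcal R_T(F),\eta/2)\subset B(\mathcal R^{\eta/2}_{T_0}(F),\eta/2)\subset\mathcal R_{T_0}(G^+_{\Lambda_2}).$$
The two enclosing sets do not depend on $T$. So (8) proves (ii) and the rest of (i). By (ii), the algorithm can stop at time $\lceil(\rho\varepsilon)^{-C_*}\rceil$, which gives the cost bound. ∎

*Remark.* If admissible inputs are wanted as in [1], run the algorithm to time $T$ and keep one particle in each occupied coarse cube. The empirical measure of these exact endpoints is within $\sqrt d\,(\delta+\varepsilon)$ of $m_{\mathcal R_T(F)}$ in the Wasserstein-1 metric. The cost is then linear in $T$.

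## IV. Examples

### A. Double-Well System

Perturbing the system does not by itself rescue random inputs. Consider $\dot x=x-x^3+u$, with $|u|\le0.1$ and $\Omega=[-1,1]$. The interval $I=[-0.3,0.3]$ lies in every reachable set. A trajectory that ends in $I$ has never left it, and the expansion rate there exceeds $0.7$.

Draw $x(0)$ uniformly and independently of the input. Whatever the law of the input, $\mathbb P(x(T)\in I)\le0.3\,e^{-0.7T}$. All of these statements persist under $C^1$-small perturbations.

### B. A Worst-Case System

Some exceptional set of systems is unavoidable. For $(y,z)\in\mathbb R^2\times\mathbb R$, consider
$$\dot y=-y+(u_1,u_2),\qquad\dot z=1+z-z^3+u_3-b(y), \tag{9}$$
with $U=[-1,1]^3$ and $\Omega=[0,1]^2\times\{0\}$. For $|b|\le1$, the cube $[-2,2]^3$ is a trapping region. A query specifies an initial state in this cube and an input of duration at most one, and returns the trajectory.

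**Proposition IV.1.** Fix an integer $r\ge1$ and $\sigma\in(0,1]$. Suppose a randomized adaptive algorithm solves Problem 1 with $\varepsilon=1/200$ for every smooth $b$ with $\|b\|_{C^r}\le\sigma$. For large $T$, its worst-case number of queries is at least $c\,e^{T/(4r+4)}$.

*Proof.* Divide $[0,1]^2$ into $n^2$ equal squares, where $n=\lfloor e^{T/(4r+4)}\rfloor$. Let $b_j$ be a rescaled nonnegative bump supported in square $j$, with maximum $a=n^{-r-1}$ at its center $y_j$. Then $\|b_j\|_{C^r}\le C/n\le\sigma$ for large $T$.

For $b=0$, no point with $z<0$ is reachable. For $b=b_j$, start at $(y_j,0)$ and apply $u=(y_j,-1)$. While $z\in[-1/2,0]$, we have $\dot z\le z/2-a$. So $z$ reaches $-1/2$ by time $2\log(1/a)\le T/2$.

Any level $z\in[-1/2,-1/4]$ can be held by an admissible $u_3$. In the remaining time, $y$ can be steered to any point of $[-1/2,1/2]^2$. The reachable set lies in $[-1,1]^2\times[-2,2]$, so its uniform measure gives $\{z<0\}$ mass at least $1/64$. The output laws for $0$ and $b_j$ must therefore differ by at least $1/64-2/200>1/200$.

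The $y$-path of a query does not depend on $b$ and has bounded length. It meets at most $Cn$ squares. Couple the runs for $0$ and $b_j$ by using the same random choices. They agree until a query meets square $j$. With $Q$ queries, the probability of disagreement, averaged over $j$, is at most $CQ/n$. Hence $Q\ge cn$. ∎

## V. Conclusion

For control-affine systems with a compact trapping region, uniform sampling has exponential worst-case cost in the horizon. After a small random perturbation its cost is, with high probability, bounded over all integer horizons. The reason is that a small bracket correction absorbs the sampler's errors for all time while barely changing the law of the system. Finding practical exponents, and obtaining similar guarantees for the minimum-energy transport problem of [1], remain open.

## Appendix

### A. Steering with a Small Disturbance

**Lemma A.1.** There is $c_1=c_1(N,m)$ with the following property. Let $H\ge2$, $\ell\ge H^{c_1}$, and $|Y(t)|,|a|,|b|\le H$, with $Y$ measurable. Let $\dot g=gY$, $g(0)=0$. Then there is $Z(t)\in\mathfrak g$ with $|Z(t)|\le1/H$ such that the solution of $\dot g_1=g_1(Y+Z)$, $g_1(0)=a$, satisfies $g_1(\ell)=g(\ell)b$.

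*Proof.* The relative position $r=g^{-1}g_1$ satisfies
$$\dot r=[r,Y]+Z^L(r).$$
This equation is polynomial and strictly triangular in the layers. So $|r|$ is bounded by a fixed polynomial in $H$ and the elapsed time.

If $r\in\bigoplus_{j\ge p}\mathfrak g_j$ and $Z\in\mathfrak g_p$, then $r$ stays in that subspace and its $p$-th component satisfies $\dot r_p=Z$. We can therefore remove $r_p$ in time $H|r_p|$. Doing this for $p=1,\dots,N$ takes $r$ from $a$ to $0$ in time at most $H^{c_1}/2$, for a suitable $c_1$.

The same construction in reverse time joins $0$ to $r(\ell)=b$. In between, take $Z=0$. ∎

### B. Comparison with the Nilpotent Group

**Lemma A.2.** Let $\|F\|_{C^{2N}}\le M$, $A\ge1$ and $0<s\le1$. Let $Y,Y'$ be $\mathfrak g$-valued paths, on possibly different intervals, with $\int|Y|,\int|Y'|\le A$. Suppose the solutions of $\dot g=gY$ and $\dot g=gY'$ from $0$ have the same endpoint. Then the solutions of $\dot x=(D_sY)(F)(x)$ and $\dot x=(D_sY')(F)(x)$ from a common point end within $C(sA)^{N+1}$ of each other.

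*Proof.* Regard $Y_s=(D_sY)(F)$ as a differential operator. Iterating the fundamental theorem of calculus gives the Chen–Fliess expansion of the endpoint:
$$\sum_{j=0}^N\int_{t_1<\dots<t_j}\big(Y_s(t_1)\cdots Y_s(t_j)\,\mathrm{id}\big)(x(0))\,dt+O((sA)^{N+1}).$$
At most $2N-1$ derivatives of $F$ occur. Discarding powers of $s$ above $N$ costs another $O((sA)^{N+1})$.

The remaining sum depends on $Y$ only through $\sum_j\int Y(t_1)\cdots Y(t_j)\,dt$, taken in the tensor algebra truncated at degree $N$. This element solves $\dot g=gY$ in that algebra, so it is the exponential of the group endpoint. It is therefore the same for $Y$ and $Y'$. ∎

### C. The Rank Condition after Perturbation

The next lemma is a quantitative form of Lobry's genericity argument [12].

**Lemma A.3.** For $N=2d+1$, $k\ge k_0$, $\rho\le1$ and $F$ as in (2), there is $\beta\in(0,1/2]$ such that
$$\mathbb P(\kappa(F)<1/\Lambda)\le C\rho^{-d-1}\Lambda^{-\beta}.$$

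*Proof.* Let $j_xF\in\mathbb R^p$ be the jet of order $2d$ of $F$ at $x$. It determines the matrix $\mathsf A$ of the map $Z\mapsto Z(F)(x)$ on $\mathfrak n$. Let $\Sigma$ be the zero set of the polynomial $\det(\mathsf A\mathsf A^{\mathsf T})$.

We claim that $\Sigma$ has codimension at least $d+1$. The set where $f_0(x)=f_1(x)=0$ has codimension $2d\ge d+1$. Otherwise $f_a(x)\ne0$ for some $a\in\{0,1\}$. Fix the jet of $f_a$, and consider the linear map
$$j_xf_{1-a}\mapsto\big(\operatorname{ad}_{f_a}^lf_{1-a}(x)\big)_{l=1}^{2d}\in\mathbb R^{d\times2d}.$$
It is onto, as one sees in coordinates where $f_a=\partial_1$. On $\Sigma$ this matrix has rank less than $d$, which is a condition of codimension $d+1$. This proves the claim.

A fixed finite set of the $e_\nu$ realizes every jet, uniformly in $x$. Hence $j_xF$ has density at most $C\rho^{-p}$, supported in a ball of radius $C\rho$.

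Wongkew's bound [13] states that, for a real algebraic set of fixed degree and codimension at least $l$ in $\mathbb R^p$, its $t$-neighborhood meets a ball of radius $R\ge t$ in volume at most $Ct^lR^{p-l}$. Thus
$$\mathbb P(\operatorname{dist}(j_xF,\Sigma)\le t)\le C(t/\rho)^{d+1}.$$
The maps $x\mapsto j_xF$ are uniformly Lipschitz. A union bound over a $t$-net of $K$ gives
$$\mathbb P\Big(\min_{x\in K}\operatorname{dist}(j_xF,\Sigma)\le t\Big)\le Ct\rho^{-d-1}.$$

Finally, Łojasiewicz's inequality [14, Cor. 2.6.7] bounds $\operatorname{dist}(\cdot,\Sigma)$, on bounded sets, by a constant times a positive power of $\det(\mathsf A\mathsf A^{\mathsf T})$. If $\kappa(F)<1/\Lambda$, this determinant is at most $C\Lambda^{-2}$ at some point of $K$. Take $t=C\Lambda^{-\beta}$. ∎

### D. Changing the Length of a Chain

**Lemma A.4.** Let $G$ be a bounded Lipschitz system that leaves $K$ invariant, and let $0<\theta<1$. There is an integer $T_0\le C\theta^{-d-1}$, depending only on $\theta,U,d$ and the bounds on $G$, such that
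$$\mathcal R_T(G)\subset\mathcal R_{T'}^\theta(G)\qquad\text{for all integers }T,T'\ge T_0.$$

*Proof.* Partition $K$ into $n\le C\theta^{-d}$ pieces of diameter at most $c\theta$, with $c$ small. Set $T_0=\lceil2n+n/(c\theta)\rceil$. Let $x(\cdot)$ be a trajectory on $[0,T]$ starting in $\Omega$. There are integers $0\le i<j\le n$ such that $x(i)$ and $x(j)$ lie in the same piece.

We first shorten the part after time $i$. Put $i_0=i$. If $i_r<T$, let $i_{r+1}-1$ be the last integer time before $T$ at which the trajectory lies in the piece containing $x(i_r)$. No piece is used twice, so the sequence reaches $T$ after $l\le n$ steps. By Grönwall's inequality, the points $x(i_r)$ form a $\theta$-chain from $x(i)$ to $x(T)$.

It remains to construct a chain from $x(i)$ to itself with exactly $w=T'-i-l$ steps. Let $z$ be the periodic extension of $x|_{[i,j)}$, and choose a multiple $w'$ of $j-i$ with $|w'-w|\le n$. Consider the points
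$$z(i+rw'/w),\qquad r=0,\dots,w.$$
Since $w\ge n/(c\theta)$, each step has duration within $c\theta$ of one. Each step contains at most two jumps of $z$, of size at most $c\theta$. For small $c$, Grönwall's inequality shows that these points form a $\theta$-chain. Insert it between $x(0),\dots,x(i)$ and the shortened final part. ∎
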